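# Learning quantum states in Wasserstein distance without a transportation cost inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs states that satisfy a transportation cost inequality can be learned in the quantum Wasserstein distance from exponentially fewer copies than in trace distance. In this work, we ask how much of this saving is due to the distance alone. We show that learning an arbitrary $n$-qubit state of rank at most $r$ to Wasserstein error $k$ takes $\min\{r2^n,\,4^n/V(k)\}$ copies, up to a factor polynomial in $n$. Here $V(k)$ is the number of Pauli strings of weight at most $k$, and the formula holds for all errors up to the hashing point $k\approx0.1893\,n$. In particular, pure states have the same exponential cost in the two distances up to exactly this point, and become exponentially cheaper beyond it. Moreover, we construct Gibbs states on the three-dimensional lattice, at constant temperature, for which a small constant error per qubit already costs $\Theta(n)$ copies, as many as recovery in trace distance. In two dimensions the same holds up to a factor $\log^2n$.

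## 1 Introduction

The cost of quantum tomography depends on what is known about the state and on how the error is measured. In trace distance it is well understood. At constant accuracy, an $n$-qubit state requires $\Theta(4^n)$ copies and a pure one $\Theta(2^n)$ [1, 2], while a classical Gibbs state on a lattice requires $\Theta(n)$ [3].

Rouzé and Stilck França [4] proposed to measure the error in the quantum Wasserstein distance of [5] instead. They showed that $\operatorname{polylog}(n)$ copies then suffice for Gibbs states of local Hamiltonians that satisfy a transportation cost (TC) inequality. Their result was extended to Gibbs states with decaying correlations in [6]. The assumptions on the state were removed in [7], at the price of passing to a much weaker distance. More recently, [8] compared the Wasserstein errors of two particular protocols at the maximally mixed state, for doubly exponentially small failure probabilities.

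The improvement in [4] thus comes from changing the distance and restricting the state at the same time. This leads to the question that we study here: *how many copies does the Wasserstein distance save by itself, when no transportation cost inequality is available?*

For probability distributions, questions of this type are governed by the covering and packing numbers of the sample space [9]; see [10] for the Boolean cube. One rounds each sample to a covering code and learns the rounded distribution. This has no evident quantum counterpart, because measuring the syndrome of a code can move a state a long way. One can still discard $4k/3$ qubits at a Wasserstein cost of $k$, which reduces the number of copies to about $4^{n-4k/3}$. We are not aware of a better bound in the literature, and we will see that this one is exponentially far from optimal.

We answer the question for unrestricted states, for states of any given rank, and for lattice Gibbs states. Table 1 summarizes the results.

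| Assumptions on the state | Trace distance | Wasserstein error $wn$ |
|---|---|---|
| Gibbs, with TC | $\Omega(n)$ | $\operatorname{polylog}(n)$ [4] |
| Classical Gibbs in 3D, low temperature | $\Theta(n)$ | $\Theta(n)$ for small $w$ (this work) |
| Pure | $2^n$ | $2^n$ for $w<w_*$, exponentially fewer for $w>w_*$ (this work) |
| None | $4^n$ | $2^{(2-g(w))n}$ for $w<w_*$ (this work) |

*Table 1: Number of copies at constant accuracy. Exponential entries omit polynomial factors. The function $g$ and the constant $w_*$ are defined in Eq. (2).*

We now introduce the required concepts and outline the arguments. Complete proofs are in the supplemental material.

### 1.1 Lipschitz observables and Pauli balls

Following [5], the Lipschitz constant of an observable and the Wasserstein distance between two states are

$$\|O\|_{\rm Lip}=\max_{i}\ \max_{\operatorname{tr}_i\rho=\operatorname{tr}_i\sigma}\operatorname{tr}[O(\rho-\sigma)],\qquad W(\rho,\sigma)=\max_{\|O\|_{\rm Lip}\le1}\operatorname{tr}[O(\rho-\sigma)].$$

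The distance used in [4] is $W/\sqrt n$, so the recovery guarantee of that work reads $W=\mathcal O(\epsilon n)$ in our normalization.

The distance $W$ is induced by a norm and is invariant under conjugation by Pauli strings. For a Pauli string $P$ of weight $|P|$, it satisfies [5]

$$W(\rho,P\rho P)\le|P|,\qquad W(\rho,\sigma)\le\frac n2\|\rho-\sigma\|_1 .\tag{1}$$

Let $V(k)=\sum_{j\le k}\binom nj3^j$ be the number of Pauli strings of weight at most $k$. For $w\le3/4$ we have $V(\lfloor wn\rfloor)=2^{g(w)n}$ up to polynomial factors, where

$$g(w)=h(w)+w\log_23,\qquad g(w_*)=1\ \text{ at }\ w_*\approx0.1893,\tag{2}$$

and $h$ is the binary entropy. The constant $w_*$ is the error rate at which the hashing bound for the depolarizing channel vanishes.

We denote by $N_r(k)$ the least number of copies from which some protocol outputs, for every $\rho$ of rank at most $r$, a state $\hat\sigma$ with $W(\hat\sigma,\rho)\le k$ with probability at least $2/3$. Joint measurements on all copies are allowed.

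### 1.2 Smoothing by local noise

Our replacement for rounding to a code is the channel

$$\Lambda_k(\rho)=\frac1{V(k)}\sum_{|P|\le k}P\rho P .\tag{3}$$

By Eq. (1) it moves every state by at most $k$, so it suffices to learn $\Lambda_k(\rho)$ in trace distance. The channel multiplies each Pauli coefficient by a number, and the squares of these numbers add up to $4^n/V(k)$. This sum plays the role of the number of parameters, provided that all Pauli coefficients can be estimated together with mean squared error $\mathcal O(1/N)$ from $N$ copies.

Smoothing followed by a Fourier estimate is a familiar device in classical optimal matching [11]. The required simultaneous estimate follows from a bound of Mishra, Lami and Wilde on the pretty good measurement [12], together with the minimax argument recently used for shadow tomography [13, 14].

### 1.3 States of low rank

The same volume governs the converse. Pauli strings of weight at most $k$ enlarge a subspace of dimension $s$ to one of dimension at most $sV(k)$. A state of rank $s\approx2^n/V(k)$ is therefore at distance about $k$ or more from the maximally mixed state. For pure states, the resulting bound $0.189\,n$ was derived in [7] from the continuity of the entropy [15].

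A random state of this rank has about $4^n/V(k)$ parameters. A packing argument would lose a factor of two in the radius, and hence an exponential factor in the number of copies. We avoid this loss by showing that the maximally mixed state is, on average, the best fixed guess. Concentration of measure then implies that every Wasserstein ball of the full radius is small.

### 1.4 Combining smoothing with the rank bound

**Theorem 1.1 (Learning arbitrary states).** *Let $n\ge10$, let $1\le r\le2^n$ and $1\le k\le n$ be integers, and set*

$$M=\min\Big\{r2^n,\ \frac{4^n}{V(k)}\Big\}.$$

*Then $N_r(k)=\mathcal O(n^3M)$. If $V(k+1)\le2^n$, then also*

$$N_r(k)>\frac{M}{128\,n^4}.$$

*More precisely, in this case any protocol using at most $M/(128n^4)$ copies succeeds with probability at most $\exp(-2^n/(16n^2))$ on some state of rank at most $r$.*

For a fixed $0<w<w_*$ and no promise on the rank, the cost of error $wn$ is thus

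$$2^{(2-h(w)-w\log_23)\,n}$$

up to polynomial factors. At $w=0.1$ this is about $2.59^n$, while discarding qubits gives about $3.3^n$.

For pure states the theorem locates a sharp threshold. Any fixed error below $w_*$ per qubit requires $2^n/\operatorname{poly}(n)$ copies, so the Wasserstein distance saves at most a polynomial factor. Any fixed error above $w_*$ can be reached with exponentially fewer than $2^n$ copies, even without the promise of purity.

The exponent $2-g(w)$ is the entanglement-assisted capacity of the depolarizing channel with error probability $w$. For $w<w_*$ it is also the identification capacity of that channel, by results of Hayden and Winter [16] and Singh [17]. Those results count the distinguishable outputs of one fixed channel. They concern neither the number of copies nor the Wasserstein distance, for which the transport may be adapted to the state.

### 1.5 Gibbs states at low temperature

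One could still hope that locality of the Hamiltonian suffices for the saving of [4]. Indeed, the hard instances for the trace distance [3] have couplings of size $n^{-1/2}$, and it is observed in [4] that extensive local observables cannot tell them from the maximally mixed state. Our second result rules this out. As in [4], given a known set of observables $E_j$, we write

$$\sigma(\lambda)\propto\exp\Big(-\beta\sum_j\lambda_jE_j\Big),\qquad\|\lambda\|_\infty\le1 .$$

**Theorem 1.2 (Learning Gibbs states without TC).** *Let $d\in\{2,3\}$. There are constants $q\in\mathbb N$ and $\epsilon_0,\beta_0>0$ such that the following holds for infinitely many $L$. Place $q$ qubits on each site of $[L]^d$, so that $n=qL^d$. There are distinct Pauli $Z$-strings $E_j$, each supported on one site or on two neighbouring sites, such that for every $\beta\ge\beta_0$, learning all $\sigma(\lambda)$ to Wasserstein error $\epsilon_0n$ with probability $2/3$ requires*

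$$\Omega(n)\ \text{ copies if }d=3,\qquad\Omega(n/\log^2n)\ \text{ copies if }d=2 .$$

These states form a classical exponential family with $\mathcal O(n)$ parameters. Hence $\mathcal O(n)$ copies suffice even for constant error in trace distance [18, Ch. 8], and the bound for $d=3$ is optimal. At high temperature, the same family can be learned from $\mathcal O(\log n)$ copies by [4].

The proof adds small random couplings, as in [3], to a ferromagnet whose phases encode an expander code [19]. The couplings change the weights of the phases by a constant amount. Distinct phases differ on a constant fraction of the lattice, so moving weight between them has an extensive cost. A related mechanism, by which shattering causes instability in transport distance, appears for mean-field spin glasses in [20].

## 2 Conclusion

We have determined what the Wasserstein distance contributes to tomography on its own. For generic mixed states, and errors below the hashing point, it divides the number of copies by the volume of a Pauli ball. For pure states in that range, and for low-temperature lattice Gibbs states in the worst case, it gives essentially no saving. Some hypothesis beyond locality, such as the transportation cost inequality, is therefore necessary for the result of [4].

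Several questions remain. We do not determine the exponent for $w>w_*$. Our upper bound holds there, but it cannot stay tight throughout, since the quantum Marton inequality [5] places every state within $0.59\,n$ of the maximally mixed one. Our measurement is not shown to be efficient. For single-copy measurements, Sec. D proves that exponentially more copies are needed, but leaves the exact exponent open. Finally, we do not know whether the logarithms in Theorem 1.2 can be removed.

## 3 Methods

### 3.1 Summary of the learning procedure

**Input.** The number of qubits $n$, the target error $k$, and $N=\lceil9n^34^n/V(k)\rceil$ copies of $\rho$.

**Step 1.** Compute the multipliers $c_Q$ defined by $\Lambda_{k-1}(Q)=c_QQ$ for all Pauli strings $Q$.

**Step 2.** Apply the measurement of Lemma A.1 with weights $c_Q^2$. It depends only on $n$ and $k$, and can be found by solving a finite semidefinite program. Its outcome is a state $\hat\rho$.

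**Output.** The state $\Lambda_{k-1}(\hat\rho)$. The noise is applied only to the classical description of $\hat\rho$.

If the rank is promised to be below $2^n/V(k)$, one runs ordinary low-rank tomography instead. In the range of Theorem 1.1, the better of these two procedures is optimal up to polynomial factors, so the savings from low rank and from the Wasserstein distance do not combine.

# Supplemental Material

Sections A and B prove the upper and lower bounds of Theorem 1.1. Section C proves Theorem 1.2, and Sec. D compares our protocol with single-copy methods.

Sums over $P$ or $Q$ run over the $4^n$ Hermitian Pauli strings. We write $\mathbf 1$ for the identity, $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the Euclidean norm of a vector and $|x|$ for Hamming weight. Relative entropy and mutual information are in nats. We will use

$$V(j+1)\le4n\,V(j),\qquad V(j+1)\ge3V(j)\ \text{ if }j+1\le n/2,\qquad V(j)\ge4^j\ \text{ if }j\le n.\tag{4}$$

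The first bound follows from $V(j+1)\le V(1)V(j)$. The second follows by comparing the sums term by term, and the third by counting the strings on $j$ fixed qubits.

## A Learning a smoothed state

The following lemma is a weighted form of [13, Prop. 2.2], which rests on [12]. We give the proof to keep the presentation self-contained.

**Lemma A.1 (Simultaneous estimation of Pauli coefficients).** *For all weights $a_Q\ge0$ and $N\ge1$ there is a measurement on $N$ copies, whose outcome is a state $\hat\rho$, such that for every $\rho$*

$$\mathbb E\sum_Qa_Q\big(\operatorname{tr}[Q(\hat\rho-\rho)]\big)^2\le\frac3N\sum_Qa_Q .$$

*Proof.* Normalize $\sum_Qa_Q=1$. Let $\{\rho_x\}$ be a finite set of full-rank states that is a $\xi$-net in trace norm, with $\xi=1/(8N^2)$.

First fix a prior $\pi$ on the net. Put $\tau_x=\rho_x^{\otimes N}$ and $\tau=\sum_x\pi_x\tau_x$. Measure with the elements $\pi_y\tau^{-1/2}\tau_y\tau^{-1/2}$ and output $\rho_y$. The true label $X$ and the outcome $Y$ have the symmetric joint law

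$$\pi_x\pi_y\operatorname{tr}[\tau_x\tau^{-1/2}\tau_y\tau^{-1/2}],$$

so both have law $\pi$.

Fix $Q$, and let $f(x)=\operatorname{tr}[Q\rho_x]$ and $F=\sum_x\pi_xf(x)\tau_x$. Let $\bar Q$ be the average of $Q$ over the $N$ copies. Then

$$\operatorname{tr}[F\bar Q]=\mathbb Ef(X)^2,\qquad\|\tau^{1/4}\bar Q\tau^{1/4}\|_2^2\le\operatorname{tr}[\tau\bar Q^2]\le\mathbb Ef(X)^2+\frac1N,$$

where the first inequality is Cauchy–Schwarz. Since $\|B\|_2^2\ge2\operatorname{tr}[BC]-\|C\|_2^2$ for Hermitian $B$ and $C$,

$$\mathbb E f(X)f(Y)=\|\tau^{-1/4}F\tau^{-1/4}\|_2^2\ge2\operatorname{tr}[F\bar Q]-\|\tau^{1/4}\bar Q\tau^{1/4}\|_2^2\ge\mathbb Ef(X)^2-\frac1N .$$

Hence $\mathbb E(f(X)-f(Y))^2\le2/N$. The measurement does not depend on $Q$, so its expected weighted loss under $\pi$ is at most $2/N$.

The expected loss is bilinear in the prior and in the POVM with outcomes in the net, and both range over compact convex sets. By the minimax theorem, a single POVM has expected loss at most $2/N$ at every point of the net.

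Finally, the loss lies in $[0,4]$ and changes by at most $4\xi$ when $\rho$ is replaced by a nearest net point. The $N$-copy state changes by at most $N\xi$ in trace norm. The expected loss at any $\rho$ is thus at most $2/N+4\xi+4N\xi\le3/N$. ∎

*Proof of the upper bound in Theorem 1.1.* Let $\Lambda=\Lambda_{k-1}$ and write $PQP=\omega(P,Q)Q$ with $\omega(P,Q)=\pm1$. Then $\Lambda(Q)=c_QQ$, where $c_Q$ is the average of $\omega(P,Q)$ over $|P|\le k-1$. The orthogonality relation $\sum_Q\omega(P,Q)\omega(P',Q)=4^n\delta_{P,P'}$ gives

$$\sum_Qc_Q^2=\frac{4^n}{V(k-1)}.$$

For every Hermitian $X$,

$$\|\Lambda(X)\|_1^2\le2^n\|\Lambda(X)\|_2^2=\sum_Qc_Q^2\,(\operatorname{tr}[QX])^2 .\tag{5}$$

Lemma A.1 with $a_Q=c_Q^2$, together with Eq. (4), therefore yields

$$\mathbb E\|\Lambda(\hat\rho-\rho)\|_1^2\le\frac{3\cdot4^n}{NV(k-1)}\le\frac{12n\,4^n}{NV(k)} .$$

By Eq. (1) and convexity,

$$W(\Lambda(\hat\rho),\rho)\le\frac n2\|\Lambda(\hat\rho-\rho)\|_1+k-1.$$

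By Markov's inequality, the first term exceeds $1$ with probability at most $3n^34^n/(NV(k))$. This is at most $1/3$ when $N\ge9n^34^n/V(k)$.

For the other term of the minimum, $\mathcal O(r2^n/\epsilon^2)$ copies suffice to learn a state of rank at most $r$ to trace norm error $\epsilon$ [1]. Taking $\epsilon=2/n$ gives $W\le1\le k$. ∎

## B Lower bounds for recovery in Wasserstein distance

### B.1 Distance to the maximally mixed state

The observable used below is the distance operator of a subspace, which also underlies the entropy bound of [15].

**Lemma B.1 (Low rank implies large distance).** *If $\rho$ has rank at most $s$ and $sV(\ell)\le2^n$, then $W(\rho,\mathbf 1/2^n)\ge\ell-\frac12$.*

*Proof.* Let $K_j$ be the span of the vectors $Pv$ with $|P|\le j$ and $v$ in the support of $\rho$. Let $\Pi_j$ be the projector onto $K_j$, so that $\Pi_n=\mathbf 1$. The observable

$$O=\sum_{j=0}^{n-1}(\mathbf 1-\Pi_j)$$

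vanishes on $K_0$ and equals $j$ on $K_j\ominus K_{j-1}$.

We claim that $\|O\|_{\rm Lip}\le1$. Let $U$ be a unitary acting on one qubit $i$ and an ancilla $R$. Both $U$ and $U^\dagger$ map $K_j\otimes R$ into $K_{j+1}\otimes R$, so $U$ is block tridiagonal with respect to the eigenspaces of $O$. Hence $F(t)=e^{itO}Ue^{-itO}$ contains only the frequencies $0$ and $\pm1$, and

$$\|[O,U]\|_\infty=\|F'(0)\|_\infty=\tfrac12\|F(\pi/2)-F(-\pi/2)\|_\infty\le1 .$$

Two states that agree after tracing out qubit $i$ have purifications related by such a $U$. Their expectations of $O$ thus differ by at most $\|O-U^\dagger OU\|_\infty\le1$, which proves the claim.

By Eq. (4), the hypothesis forces $\ell\le n/2$, and $\dim K_j\le sV(j)\le3^{j-\ell}2^n$ for $j\le\ell$. Since $\operatorname{tr}[O\rho]=0$,

$$W(\rho,\mathbf 1/2^n)\ge2^{-n}\operatorname{tr}O\ge\sum_{j=0}^{\ell}(1-3^{j-\ell})\ge\ell-\tfrac12 .\qquad∎$$

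### B.2 Wasserstein balls have small measure

Let $\psi$ be a uniformly random unit vector in $\mathbb C^{2^n}\otimes\mathbb C^s$, and let $\rho_\psi$ be its marginal on the qubits. This sphere has Ricci curvature $2^{n+1}s-2\ge s2^n$. It therefore satisfies the logarithmic Sobolev and concentration inequalities [21, Ch. 5]

$$\operatorname{Ent}(p)\le\frac1{2s2^n}\,\mathbb E\frac{\|\nabla p\|^2}{p},\qquad\mathbb P(f\le\mathbb Ef-t)\le\exp\Big(-\frac{s2^nt^2}{2K^2}\Big).\tag{6}$$

Here $p\ge0$ is smooth, $\operatorname{Ent}(p)=\mathbb E[p\ln p]-\mathbb Ep\,\ln\mathbb Ep$, and $f$ is $K$-Lipschitz.

**Lemma B.2 (Small balls).** *If $sV(k+1)\le2^n$, then for every state $\sigma$,*

$$\mathbb P\big(W(\rho_\psi,\sigma)\le k\big)\le\exp\Big(-\frac{s2^n}{8n^2}\Big).$$

*Proof.* The law of $\rho_\psi$ and the distance $W$ are invariant under Pauli conjugation, and $4^{-n}\sum_PP\sigma P=\mathbf 1/2^n$. By convexity and Lemma B.1,

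$$\mathbb E\,W(\rho_\psi,\sigma)=4^{-n}\sum_P\mathbb E\,W(\rho_\psi,P\sigma P)\ge\mathbb E\,W(\rho_\psi,\mathbf 1/2^n)\ge k+\tfrac12 .$$

Since $\|\rho_\psi-\rho_\phi\|_1\le2\|\psi-\phi\|$, Eq. (1) shows that $\psi\mapsto W(\rho_\psi,\sigma)$ is $n$-Lipschitz. Apply Eq. (6) with $t=1/2$. ∎

*Proof of the lower bound in Theorem 1.1.* Take $s=\min\{r,\lfloor2^n/V(k+1)\rfloor\}\ge1$. By Eq. (4), $s2^n\ge M/(8n)$.

A protocol on $N$ copies is a POVM $\Gamma(d\sigma)$ whose outcomes are states. For every input, its outcome law is dominated by the measure $\operatorname{tr}\Gamma(d\sigma)$, which has total mass $2^{nN}$. Its success probability on $\rho_\psi$, averaged over $\psi$, is therefore at most

$$\int\mathbb P\big(W(\rho_\psi,\sigma)\le k\big)\operatorname{tr}\Gamma(d\sigma)\le2^{nN}\exp\Big(-\frac{s2^n}{8n^2}\Big).$$

If $N\le M/(128n^4)$, then $nN\le s2^n/(16n^2)$, and the right-hand side is at most $\exp(-2^n/(16n^2))$. For $n\ge10$ this is less than $2/3$. ∎

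## C Lattice Gibbs states that require many copies

All Gibbs states in this section are diagonal, and we identify them with distributions of $z\in\mathbb F_2^n$.

### C.1 Two classical ingredients

The first ingredient is the existence of expander codes [19]. There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)$ such that, for all large even $b$, some matrix $A\in\mathbb F_2^{(b/2)\times b}$ with at most $\Delta$ ones per row satisfies

$$|Ax|\ge|x|\qquad\text{whenever }|x|\le\gamma b .\tag{7}$$

This is the unique-neighbour property of a random biregular bipartite graph of sufficiently large constant degree.

The second ingredient is the Peierls argument, in the following form.

**Lemma C.1 (Order in a strip).** *For every $\delta>0$ there is $\beta_1$ with the following property. Consider the nearest-neighbour Ising ferromagnet with free boundary on an $\ell\times L$ rectangle, where $\ln L\le\ell\le L$. If $\beta\ge\beta_1$, then any two spins disagree with probability at most $\delta$.*

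*Proof.* Suppose that $z_u\ne z_v$. Remove the connected constant-spin component of $u$, and let $B$ be the component of $v$ in what remains. Both $B$ and its complement are connected, and the spins disagree across every edge between them. For a fixed such cut with $j$ edges, flipping $B$ shows that all its edges disagree with probability at most $e^{-2\beta j}$.

The cut is dual to a self-avoiding loop, or to a self-avoiding path between boundary points. For $j\ge\ell$ there are $\mathcal O(L^23^j)=\mathcal O(e^{2j}3^j)$ of these. For $j<\ell$ the curve cannot join opposite sides, so its bounding box contains $u$ or $v$, and there are $\mathcal O(j^23^j)$ choices. The probability of disagreement is thus at most $\sum_{j\ge1}(Ce^{-2\beta})^j$ for an absolute constant $C$. ∎

### C.2 A ferromagnet whose phases form a code

Set $t=1$ if $d=3$ and $t=\lceil2\ln b\rceil$ if $d=2$, and let $L=bt$. For each direction $a\in\mathbb Z_d$, divide the lattice into the slabs

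$$S^a_i=\{x\in[L]^d:\lceil x_a/t\rceil=i\},\qquad i\in[b].$$

For large $b$, each slab is a rectangle covered by Lemma C.1. Any two slabs of different directions intersect.

Each site carries $q=d(1+\Delta)$ qubits, labelled $(a,p)$ with $0\le p\le\Delta$. The qubits $(a,0)$ in a slab $S^a_i$ form a *data sheet*. For each $p\ge1$, the qubits $(a,p)$ in a slab $S^{a+1}_j$ form a *helper sheet*. Write $i(j,1),\dots,i(j,h_j)$ for the positions of the ones in row $j$ of $A$.

Let $-H_0$ be the sum of the following terms:

1. $Z_uZ_v$ for all neighbouring qubits $u,v$ in a common sheet.
2. For each $a$, each row $j$ and each $1\le p\le h_j$, the term $Z_{(a,0)}Z_{(a,p)}$ at one chosen site of $S^a_{i(j,p)}\cap S^{a+1}_j$.
3. For each $a$ and each nonzero row $j$, the term $Z_{(a,1)}\cdots Z_{(a,h_j)}$ at one chosen site of $S^{a+1}_j$.

Thus each data sheet stores one bit, and the helper sheets carry the bits to the parity checks. Let $\mu\propto e^{-\beta H_0}$.

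Let $y^a_i\in\mathbb F_2$ be the majority value of the data sheet on $S^a_i$, with ties decided by a fixed qubit of that sheet. Since $\dim\ker A\ge b/2$, we can fix $J\subset[b]$ of size $b/2$ such that $\ker A$ projects onto $\mathbb F_2^J$. For each $\iota\in J^d$, choose a site of $\bigcap_aS^a_{\iota_a}$ and define

$$\chi_\iota=\prod_aZ_{(a,0)}\ \text{ at that site},\qquad Y_\iota=\prod_a(-1)^{y^a_{\iota_a}} .$$

We regard $\chi$ and $Y$ as functions of $z$ with values in $\{\pm1\}^m$, where $m=(b/2)^d$. Note that $m=\Theta(n)$ for $d=3$ and $m=\Theta(n/\log^2n)$ for $d=2$.

The observables $E_j$ of Theorem 1.2 are the terms of $H_0$ together with the $\chi_\iota$.

**Proposition C.2 (Separated phases).** *For every $\zeta>0$ there is $\beta_0\ge1$, independent of $b$, such that for $\beta\ge\beta_0$ the following hold.*

*(a) $\mathbb E_\mu\chi=0$, and $\mathbb E_\mu|\langle v,Y\rangle|\ge3^{-3/2}\|v\|$ for all $v\in\mathbb R^m$.*

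*(b) There are a set $G\subset\mathbb F_2^n$ and a function $\bar Y:\mathbb F_2^n\to\mathbb R^m$, vanishing outside $G$, with*

$$\mathbb E_\mu\|Y-\bar Y\|^2\le\zeta^2m,\qquad\mathbb E_\mu\|\chi-\bar Y\|^2\le\zeta^2m .$$

*(c) If $z,z'\in G$ and $\bar Y(z)\ne\bar Y(z')$, then $|z+z'|\ge\gamma L^d/2$.*

*Proof.* Fix $a$ and $c\in\ker A$. Flip the data sheet on $S^a_i$ whenever $c_i=1$, and flip the helper sheet $(a,p)$ on $S^{a+1}_j$ whenever $c_{i(j,p)}=1$. This preserves $H_0$, adds $c$ to $y^a$, fixes the other vectors $y^{a'}$, and multiplies $\chi_\iota$ by $(-1)^{c_{\iota_a}}$. By the choice of $J$, it follows that $\mathbb E_\mu\chi=0$ and that the bits $(y^a_i)_{a\in\mathbb Z_d,\,i\in J}$ are independent and uniform.

The function $F=\langle v,Y\rangle$ is a $d$-linear form in independent signs, with $\mathbb EF^2=\|v\|^2$. Applying the fourth-moment Khintchine inequality in each of the $d$ groups of variables gives $\mathbb EF^4\le3^d\|v\|^4$. By Hölder's inequality,

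$$\mathbb E|F|\ge(\mathbb EF^2)^{3/2}(\mathbb EF^4)^{-1/2}\ge3^{-d/2}\|v\|.$$

This proves (a).

Now let $0<\eta\le\gamma/4$ and $\delta=\eta^2$. Implicit constants below depend only on $d$ and $\Delta$. All couplings of $H_0$ are ferromagnetic, so deleting terms can only decrease the expectation of a $Z$-string [22]. We compare $\mu$ with an isolated sheet, using Lemma C.1, and with an isolated term. For large $\beta$, this shows that two qubits of a sheet disagree with probability at most $\delta$, and that each term of type 2 or 3 is violated with probability at most $\delta$.

A data qubit that differs from the majority disagrees with at least half of its sheet. By Markov's inequality this has probability at most $2\delta$. Consequently,

$$\mu(\chi_\iota\ne Y_\iota)\le2d\delta,\qquad\mu\big((Ay^a)_j=1\big)\le(4\Delta+1)\delta .\tag{8}$$

For the second bound, follow each of the at most $\Delta$ bits in the check from the majority to the data qubit in its term of type 2, then to the helper qubit of that term, and then to the site of the check. These steps fail with probabilities at most $2\delta$, $\delta$ and $\delta$. The check itself is violated with probability at most $\delta$.

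Let $G$ consist of the configurations in which at most $\eta L^d$ data qubits differ from the majority of their sheet, and $|Ay^a|\le\eta b$ for all $a$. Markov's inequality gives $\mu(G^c)=\mathcal O(\eta)$.

For $z,z'\in G$, the vector $x^a=y^a(z)+y^a(z')$ satisfies $|Ax^a|\le2\eta b$. By Eq. (7), either $|x^a|\le2\eta b$ or $|x^a|>\gamma b$. Call $z$ and $z'$ equivalent if the first alternative holds for all $a$. This relation is transitive because $4\eta\le\gamma$.

Inequivalent configurations have opposite majorities on more than $\gamma b$ data sheets, each containing $L^d/b$ qubits. Their Hamming distance is therefore at least $(\gamma-2\eta)L^d\ge\gamma L^d/2$. On each equivalence class, define $\bar Y$ to be the value of $Y$ at a fixed representative, and set $\bar Y=0$ outside $G$. Then (c) holds.

On $G$, the vectors $Y$ and $\bar Y$ differ in at most $d\cdot2\eta b\,(b/2)^{d-1}=4d\eta m$ coordinates. Together with $\mu(G^c)=\mathcal O(\eta)$ and Eq. (8), this bounds both expectations in (b) by $\mathcal O(\eta m)$. Choosing $\eta$ small enough completes the proof. ∎

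### C.3 Proof of Theorem 1.2

Apply Proposition C.2 with $\zeta=0.004$, and set $\kappa=0.01$. For uniformly random $\theta\in\{\pm1\}^m$, define

$$u_\theta=\frac{\langle\theta,\chi\rangle}{\sqrt m},\qquad\mathcal Z_\theta=\mathbb E_\mu e^{\kappa u_\theta},\qquad\mu_\theta=\frac{e^{\kappa u_\theta}}{\mathcal Z_\theta}\,\mu .$$

This is the Gibbs state $\sigma(\lambda)$ with coefficient $-1$ on the terms of $H_0$ and $-\kappa\theta_\iota/(\beta\sqrt m)$ on $\chi_\iota$. We first show that every protocol using $N\le m$ copies has an extensive expected error on $\mu_\theta$.

**Linearization.** The remainder $R_\theta=e^{\kappa u_\theta}-1-\kappa u_\theta$ is nonnegative. Since $\mathbb E_\mu\chi=0$, we have $\mathcal Z_\theta=1+\mathbb E_\mu R_\theta\ge1$. Moreover,

$$\frac{e^{\kappa u_\theta}}{\mathcal Z_\theta}-(1+\kappa u_\theta)=R_\theta-\Big(1-\frac1{\mathcal Z_\theta}\Big)e^{\kappa u_\theta},$$

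and this function has $L^1(\mu)$ norm at most $2(\mathcal Z_\theta-1)$. As $\mathbb E_\theta\mathcal Z_\theta=\cosh(\kappa/\sqrt m)^m\le e^{\kappa^2/2}$, we obtain

$$\mathbb E_\theta\|\mu_\theta-(1+\kappa u_\theta)\mu\|_1\le2\kappa^2 .\tag{9}$$

**Information in the copies.** By Jensen's inequality and $\mathcal Z_\theta\ge1$,

$$\mathbb E_\theta D(\mu_\theta\|\mu)\le\ln\mathbb E_\theta\mathbb E_\mu e^{2\kappa u_\theta}\le2\kappa^2.$$

Any measurement of diagonal states is a post-processing of classical samples. The output $\hat\sigma$ of the protocol thus satisfies $I(\theta;\hat\sigma)\le2\kappa^2N$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $\hat\sigma$. Pinsker's inequality and the independence of the coordinates of $\theta$ give

$$\mathbb E\langle\theta,\theta'\rangle=\sum_\iota\mathbb E\big(\mathbb E[\theta_\iota\mid\hat\sigma]\big)^2\le2\sum_\iota I(\theta_\iota;\hat\sigma)\le4\kappa^2N .$$

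Put $v=(\theta-\theta')/\sqrt m$. For $N\le m$ we get $\mathbb E\|v\|^2\ge2-8\kappa^2\ge1$. Since $\|v\|\le2$, it follows that $\mathbb E\|v\|\ge1/2$.

**A Lipschitz witness.** For fixed $v$, define $f_v=\operatorname{sign}\langle v,\bar Y\rangle$ on $G$. By Proposition C.2(c), the function $(\gamma L^d/4)f_v$ is $1$-Lipschitz on $G$ for the Hamming distance. By McShane extension and truncation, we extend $f_v$ to the whole cube, keeping this property and $|f_v|\le1$.

A $1$-Lipschitz function differs by at most $1/2$ from its average over any one bit. As a diagonal observable it therefore has $\|\cdot\|_{\rm Lip}\le1$. Both $\theta$ and $\theta'$ are uniform, so Eq. (9) gives

$$\mathbb E\,W(\mu_\theta,\mu_{\theta'})\ge\frac{\gamma L^d}4\Big(\kappa\,\mathbb E\,\mathbb E_\mu[f_v\langle v,\chi\rangle]-4\kappa^2\Big).\tag{10}$$

Because $\bar Y$ vanishes outside $G$, we have $f_v\langle v,\bar Y\rangle=|\langle v,\bar Y\rangle|$ everywhere. Hence

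$$f_v\langle v,\chi\rangle\ge|\langle v,Y\rangle|-|\langle v,Y-\bar Y\rangle|-|\langle v,\chi-\bar Y\rangle| .$$

For any fixed $X\in\mathbb R^m$, the triangle inequality and the uniformity of $\theta$ and $\theta'$ give $\mathbb E|\langle v,X\rangle|\le2\|X\|/\sqrt m$. Parts (a) and (b) of Proposition C.2 then imply

$$\mathbb E\,\mathbb E_\mu[f_v\langle v,\chi\rangle]\ge\tfrac12\,3^{-3/2}-4\zeta\ge0.08 .$$

The right-hand side of Eq. (10) is thus at least $10^{-4}\gamma L^d$. The pairs $(\theta,\hat\sigma)$ and $(\theta',\hat\sigma)$ have the same law, so the triangle inequality yields

$$\mathbb E\,W(\hat\sigma,\mu_\theta)\ge5\epsilon_0n,\qquad\epsilon_0:=10^{-5}\gamma/q .\tag{11}$$

**From expectation to probability.** Suppose that a protocol reaches error $\epsilon_0n$ with probability $2/3$ from $N_0$ copies. Run it $T$ times, and output an estimate that lies within $2\epsilon_0n$ of more than half of the estimates, or any state if there is none. By Hoeffding's inequality, the error is at most $3\epsilon_0n$ except with probability $e^{-T/18}$.

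Since $W\le n$, a constant $T$ makes the expected error at most $4\epsilon_0n$. By Eq. (11), this forces $TN_0>m$. Hence $N_0=\Omega(m)$, which is the claim. ∎

## D Comparison with single-copy methods

The protocol of [4] uses classical shadows, whereas the measurement of Lemma A.1 acts on all copies jointly. We now show that smoothing also reduces the cost of classical shadows, but that no single-copy method reaches the rate of Theorem 1.1. The lower bound uses the Fisher information of adaptive measurements, as do the trace distance bounds of [24, 25].

**Proposition D.1 (Single-copy measurements).** *Let $k\ge1$ and $V(k+1)\le2^n$. Consider protocols that measure one copy at a time, with adaptively chosen finite POVMs. To learn every state to Wasserstein error $k$ with probability $2/3$,*

$$\Omega\Big(\frac{8^n}{n^4V(k)^2}\Big)\ \text{ copies are necessary and }\ \mathcal O\Big(\frac{n^38^n}{V(k)}\Big)\ \text{ suffice}.$$

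*Proof.* The average $\hat\rho$ of $N$ random Clifford shadows satisfies $\mathbb E(\operatorname{tr}[Q(\hat\rho-\rho)])^2\le3\cdot2^n/N$ for all $Q$ [23]. Use this in Eq. (5) in place of Lemma A.1, and output the state closest in trace norm to $\Lambda_{k-1}(\hat\rho)$. The last step at most doubles the trace norm error, and the upper bound follows as in Sec. A.

For the lower bound, take $\rho_\psi$ with $s=\lfloor2^n/V(k+1)\rfloor$, and condition on the internal randomness of the protocol. A POVM element $\Gamma$ has probability $p(\psi)=\langle\psi|\Gamma\otimes\mathbf 1|\psi\rangle$, whose spherical gradient obeys $\|\nabla p\|^2\le4p\operatorname{tr}\Gamma$. The expectation of $\|\nabla\ln p\|^2$ over the outcomes of one measurement is therefore at most $4\cdot2^n$.

For almost every $\psi$, the vectors $\nabla\ln p$ of successive rounds have conditional mean zero, and so they are orthogonal in expectation. The probabilities $p_y(\psi)$ of the complete transcripts $y$ hence satisfy

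$$\sum_y\frac{\|\nabla p_y\|^2}{p_y}\le4N2^n.$$

By Eq. (6),

$$I(\psi;\hat\sigma)\le\sum_y\operatorname{Ent}(p_y)\le\frac{2N}s .$$

The event $W(\rho_\psi,\hat\sigma)\le k$ has probability at least $2/3$ under the joint law of $\psi$ and $\hat\sigma$. By Lemma B.2, it has probability at most $e^{-s2^n/(8n^2)}$ under the product of the marginals. Data processing gives

$$I(\psi;\hat\sigma)\ge\frac{s2^n}{12n^2}-\ln2.$$

Thus $N=\Omega(s^22^n/n^2)$, and $s\ge2^n/(8nV(k))$ completes the proof. ∎

For error $wn$ with $w<w_*$, the single-copy exponent is therefore at least $3-2g(w)$. This is strictly larger than the exponent $2-g(w)$ of Theorem 1.1, so joint measurements give an exponential advantage at every fixed error rate below the hashing point.
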